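\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\begin{document}
\title{A Sharp Lower Bound on the Skewness of Gamma Convolutions with Arbitrary Shapes and Related Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a convolution of gamma distributions, with arbitrary positive shapes and scales, dominates the gamma distribution of shape $a$ in van Zwet's convex transform order if and only if $a$ is at least the total shape. In particular, $\chi^2_n$ is the least skewed positive semidefinite quadratic form in $n$ standard normal variables. This strengthens a star order comparison of Yu (2009). The bound extends to every driftless infinitely divisible distribution on $(0,\infty)$ with L\'evy density $k(x)/x$, where $k$ is log-convex and $k(0+)<\infty$ plays the role of the total shape. For positive continuous $k$, log-convexity is also necessary if the bound is to hold for all convolution powers and exponential tilts. The bound does not extend to scale mixtures of gamma distributions: when the shape exceeds one, it fails for every nondegenerate finite mixture.
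\end{abstract}

\section{The convex transform order and some general observations}
Weighted sums of independent gamma variables arise as lifetimes of standby systems and as quadratic forms in normal variables. Their distributions are seldom explicit, so it is useful to compare them with a single gamma distribution. This paper studies such comparisons in terms of skewness. We use the following orders; see van Zwet (1964) and Shaked and Shanthikumar (2007).

\begin{definition}
Let $X$ and $Y$ be positive random variables whose distribution functions $F$ and $G$ are continuous and strictly increasing on $[0,\infty)$. Write $\chi=F^{-1}\circ G$.
\begin{itemize}
\item $X$ precedes $Y$ in the {\it star order}, or $X\leq_* Y$, if $\chi(y)/y$ is nonincreasing on $(0,\infty)$.
\item $X$ precedes $Y$ in the {\it convex transform order}, or $X\leq_c Y$, if $\chi$ is concave on $(0,\infty)$. Equivalently, $Y$ is distributed as an increasing convex function of $X$.
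\end{itemize}
\end{definition}

Neither order depends on scale, and $\leq_c$ implies $\leq_*$. Throughout, $T_a$ denotes a gamma variable with shape $a$ and scale $1$.

Let $S=\sum_{i=1}^n\beta_iS_i$, where $\beta_i>0$ and the $S_i$ are independent gamma variables with shapes $\alpha_i>0$ and scale $1$. Put $\alpha_+=\sum\alpha_i$. Yu (2009) writes $S$ as a scale mixture of gamma distributions of shape $\alpha_+$. He deduces $T_{\alpha_+}\leq_* S$ from relative log-concavity (Whitt 1985), and uses this to characterize the dispersive order. Kochar and Xu (2012) and Yu (2017) obtain star order and single crossing results for two weighted sums, and Derbazi (2026) relaxes relative log-concavity in the endpoint criteria of Yu (2009).

We ask whether $\leq_*$ can be improved to $\leq_c$ with no restriction on the shapes, and how far such a bound extends. The improvement is not automatic; for parallel systems it can fail (Arab et al.\ 2019). Shapes below one, which include the chi-square case, are the main difficulty. For such shapes the density of $S$ need not be log-concave, so convolution with it need not diminish sign changes.

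We begin with a criterion in terms of the second derivative of the log density.

\begin{theorem}
\label{crit}
Let $Y$ have a positive, twice continuously differentiable density $g$ on $(0,\infty)$. Put $W=-(\log g)''$ and let $a>0$. Then $T_a\leq_c Y$ provided that
\begin{enumerate}
\item $W(y)\leq (a-1)/y^2$ for all $y>0$;
\item for each $c>0$, the function $W(y)-(a-1)/(y+c)^2$ never takes a positive value to the right of a negative one.
\end{enumerate}
\end{theorem}

Condition 1 says that $T_a$ is log-concave relative to $Y$. Its use below to obtain the star order is the argument of Yu (2009).

\begin{proof}
Let $F$ and $f$ be the distribution function and density of $T_a$. For $\beta>0$ and $c\geq0$ define
$$\Delta(y)=G(y)-F\left(\frac{y+c}{\beta}\right),\qquad l(y)=\log\frac{\beta g(y)}{f((y+c)/\beta)}.$$
Then $\Delta$ has the sign of $\chi(y)-(y+c)/\beta$, and $\Delta'$ has the sign of $l$. Moreover $\Delta(\infty)=0$ and
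$$l''(y)=(a-1)/(y+c)^2-W(y).$$

Take $c=0$, so that $\Delta(0)=0$ and $l$ is convex. If $\Delta$ took the signs $-,+$ in this order, then $l$ would take the signs $-,+,-$, which is impossible. As $\beta$ is arbitrary, $\chi(y)/y$ is nonincreasing.

Now suppose $\chi$ is not concave. By slightly lowering a chord we find $\beta>0$ and a real $c$ such that $\chi(y)-(y+c)/\beta$ takes the signs $+,-,+$. If $c\leq0$, this function divided by $y$ is nonincreasing, a contradiction. If $c>0$, then $\Delta(0)<0$, so $\Delta$ takes the signs $-,+,-,+$ before tending to zero. By the mean value theorem $l$ takes the signs $+,-,+,-$, hence $l'$ takes the signs $-,+,-$, and $l''$ takes the signs $+,-$. This contradicts condition 2.
\end{proof}

Section 2 shows that the mixture representation alone yields the convex transform order exactly when the shape is at most one. Section 3 therefore uses infinite divisibility instead. For the density of $S$, with $\alpha_+>1$, we prove that
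$$-W'\geq \frac{2}{\sqrt{\alpha_+-1}}\,W^{3/2}\qquad\mbox{wherever } W>0.$$
This is an identity for the gamma distribution, and it supplies condition 2. The proof only uses the smoothness and log-convexity of $\sum\alpha_ie^{-x/\beta_i}$. It thus leads to a bound for a larger class of distributions, together with a converse. Section 4 returns to gamma convolutions, for which the conclusion is
$$T_a\leq_c S\quad\Longleftrightarrow\quad a\geq\alpha_+.$$

\section{Comparing gamma distributions with their mixtures}
We use two elementary facts here and in Section 4. First, the hazard rate of $T_\alpha$ satisfies
\begin{equation}
\label{haz}
r(y)=1-(\alpha-1)/y+O(y^{-2}),\qquad y\to\infty.
\end{equation}
Second, a concave function on $(0,\infty)$ with a finite limit at infinity is nondecreasing, and so never exceeds that limit.

\begin{theorem}
\label{mix}
Let $Y=ZT_\alpha$, where $Z>0$ is independent of $T_\alpha$.
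\begin{enumerate}
\item If $\alpha\leq1$, then $T_\alpha\leq_c Y$.
\item If $\alpha>1$, and $Z$ is nonconstant and takes finitely many values, then $T_\alpha\not\leq_c Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1). The function $y^{1-\alpha}g(y)$ is a mixture of exponential functions, hence log-convex. Thus $W(y)\leq(\alpha-1)/y^2\leq(\alpha-1)/(y+c)^2$ for $c>0$, and Theorem \ref{crit} applies.

Part 2). We may assume that the largest value of $Z$ is $1$. Let $L=-\log\Pr(Z=1)>0$. For some $\epsilon>0$,
$$\Pr(Y>y)=e^{-L}\Pr(T_\alpha>y)\left(1+O(e^{-\epsilon y})\right),$$
that is, $\int_y^{\chi(y)}r(u)\,{\rm d}u=L+O(e^{-\epsilon y})$. By (\ref{haz}),
$$\chi(y)-y=L+(\alpha-1)L/y+O(y^{-2}).$$
This exceeds its limit for large $y$, so $\chi$ is not concave.
\end{proof}

For general mixtures, then, the star order in Yu (2009) cannot be replaced by $\leq_c$ when $\alpha>1$.

\section{Comparing gamma distributions with infinitely divisible distributions}
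Let $k$ be a positive continuous function on $[0,\infty)$ with $\int_1^\infty k(x)x^{-1}\,{\rm d}x<\infty$, and write $\alpha=k(0)$. In this section $S$ denotes a random variable with
\begin{equation}
\label{lap}
E\left[e^{-sS}\right]=\exp\left(-\int_0^\infty(1-e^{-sx})\frac{k(x)}{x}\,{\rm d}x\right),\qquad s\geq0.
\end{equation}
Its distribution is continuous and has support $[0,\infty)$ (Sato 1999, Theorems 27.4 and 24.10).

Gamma convolutions correspond to $k(x)=\sum\alpha_ie^{-x/\beta_i}$. The generalized gamma convolutions with zero drift and finite Thorin mass (Bondesson 1992) correspond to completely monotone $k$. We only require $k$ to be log-convex. Such a $k$ decreases to zero, so $k/\alpha$ is the survival function of a variable $J$ with decreasing hazard rate. Then $S$ is distributed as the shot noise $\sum_i e^{-\tau_i}J_i$, where the $\tau_i$ form a Poisson process of rate $\alpha$ on $(0,\infty)$ and the $J_i$ are independent copies of $J$.

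\begin{theorem}
\label{main}
If $k$ is log-convex, then $T_a\leq_c S$ if and only if $a\geq\alpha$.
\end{theorem}

For $t>0$ and $\theta\geq0$, let $S_{t,\theta}$ be defined by (\ref{lap}) with $tk(x)e^{-\theta x}$ in place of $k(x)$. Its distribution is the $t$th convolution power of an exponential tilt of that of $S$. For this family the hypothesis of Theorem \ref{main} cannot be weakened.

\begin{theorem}
\label{conv}
We have $T_{t\alpha}\leq_c S_{t,\theta}$ for all $t>0$ and $\theta\geq0$ if and only if $k$ is log-convex.
\end{theorem}

Call $k$ {\it regular} if it is infinitely differentiable on $[0,\infty)$ and $(\log k)''>0$ there. The main step is the following description of the density.

\begin{theorem}
\label{local}
Suppose $k$ is regular and $\alpha>1$. Then $S$ has a positive smooth density $g$ on $(0,\infty)$, and there exists $y_1\in(0,\infty]$ such that $W=-(\log g)''$ satisfies
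\begin{enumerate}
\item $W>0$ and $-W'>2W^{3/2}/\sqrt{\alpha-1}$ on $(0,y_1)$;
\item $W<0$ on $(y_1,\infty)$.
\end{enumerate}
\end{theorem}

The proof rests on the classical equation
\begin{equation}
\label{eq}
yg(y)=(k*g)(y)=\int_0^yk(x)g(y-x)\,{\rm d}x.
\end{equation}
Yamazato (1978) and Hansen (1988) use this equation and its discrete version to study unimodality, log-concavity and log-convexity. In Part 2) we borrow from the unimodality argument the idea of comparing the equation at two stationary points. For completely monotone $k$, the fact that $W$ changes sign at most once can also be obtained from the factorization of bell-shaped functions in Kwa\'snicki (2020). Part 1) is the essential new ingredient.

Note that (\ref{eq}) is preserved by the substitution
\begin{equation}
\label{sub}
g(y)\mapsto Ce^{\theta y}g(\sigma y),\qquad k(x)\mapsto e^{\theta x}k(\sigma x),\qquad C,\sigma>0,\quad \theta\in\mathbf{R}.
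\end{equation}
This substitution also preserves $k(0)=\alpha$ and $(\log k)''>0$, and it replaces $W(y)$ by $\sigma^2W(\sigma y)$. We only use it on bounded intervals, so integrability at infinity plays no role. Two lemmas are needed.

\begin{lemma}
\label{lc}
If $k$ is regular, then $S$ has a density $g(y)=Cy^{\alpha-1}h(y)$ satisfying (\ref{eq}), where $h$ is positive, smooth and log-convex on $[0,\infty)$, and $(\log h)''(0)>0$.
\end{lemma}

\begin{proof}
Put $h_0=1$ and
\begin{equation}
\label{iter}
h_{n+1}(y)=\int_0^1k(y(1-v))\,h_n(yv)\,v^{\alpha-1}\,{\rm d}v.
\end{equation}
Each $h_n$ is smooth, with $h_n(0)=1$. It is log-convex, because products and mixtures of log-convex functions are log-convex. Since $k\leq\alpha$, we have $h_1\leq h_0$, and hence $h_n$ decreases to a limit $h$.

Let $M_{n,j}$ be the maximum of $|h_n^{(j)}|$ on a fixed interval $[0,Y]$. For $j\geq1$, Leibniz's rule gives
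$$M_{n+1,j}\leq\frac{\alpha}{\alpha+j}M_{n,j}+C_j\sum_{i<j}M_{n,i},$$
with $C_j$ independent of $n$. By induction on $j$, each $M_{n,j}$ is bounded in $n$. Therefore $h$ is smooth. It is positive because $h_n(y)\geq\exp(yh_n'(0))$, and it is a log-convex fixed point of (\ref{iter}).

The fixed point property says that $y^{\alpha-1}h(y)$ solves (\ref{eq}). Its Laplace transform $\phi(s)$ is finite for $s>0$ and satisfies $-\phi'(s)=\phi(s)\int_0^\infty e^{-sx}k(x)\,{\rm d}x$. The transform (\ref{lap}) satisfies the same equation, so the two are proportional.

Finally, multiply $k$ and $h$ by a common exponential so that $k'(0)=0$. Differentiating the fixed point equation at zero gives $h'(0)=0$ and
$$\frac{2}{\alpha+2}\,h''(0)=k''(0)\int_0^1(1-v)^2v^{\alpha-1}\,{\rm d}v>0.$$
Hence $(\log h)''(0)>0$.
\end{proof}

\begin{lemma}
\label{ineq}
Let $A>1$, and put
$$B=(A-1)(A+2),\qquad Qk=k''-2(A-1)k'+Bk,\qquad w(x)=Ax(1-x)^{A-1}.$$
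Suppose $0<b<1$, and $k$ is positive and smooth on $[0,b]$ with $(\log k)''>0$. Then
$$I(b):=\int_0^bw(x)\,Qk(x)\,{\rm d}x+(1-b)^A\,Qk(b)>\frac{B\,k(0)}{A+1}.$$
\end{lemma}

\begin{proof}
The function $\ell=k'/k$ is increasing, and $Qk\geq P(\ell)k$, where
$$P(z)=z^2-2(A-1)z+B=(z-A+1)^2+3(A-1).$$
The polynomial $P$ is positive, and it increases on $[A,\infty)$.

Let $x_*$ be the first point of $[0,b]$ at which $\ell\geq A$, with $x_*=b$ if there is none. Put $\ell_*=\min\{\ell(x_*),A\}$. Define $\kappa=k$ on $[0,x_*]$ and
$$\kappa(x)=k(x_*)e^{\ell_*(x-x_*)},\qquad x_*\leq x\leq1.$$
If $x_*>0$ then $\ell_*=\ell(x_*)$. So in all cases $\kappa$ is continuously differentiable and piecewise smooth. It is convex, with $\kappa''>0$ near zero.

On $[x_*,b]$ we have $Qk\geq P(\ell_*)\kappa$. Indeed, either $x_*=b$ and $\ell(b)=\ell_*$, or $\ell\geq A=\ell_*$ throughout this interval. Also, $\ell_*\leq A$ and $w(x)e^{Ax}$ is the derivative of $-(1-x)^Ae^{Ax}$, so
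$$\int_b^1w\kappa\,{\rm d}x\leq\kappa(b)\int_b^1w(x)e^{A(x-b)}\,{\rm d}x=(1-b)^A\kappa(b).$$
Since $Q\kappa=P(\ell_*)\kappa$ on $(x_*,1)$, these two facts give
\begin{equation}
\label{red}
I(b)\geq\int_0^1w\,Q\kappa\,{\rm d}x.
\end{equation}

Now set
\begin{align*}
w_1(x)&=\int_x^1w(u)\,{\rm d}u=\frac{(1-x)^A(1+Ax)}{A+1},\\
w_2(x)&=\int_x^1w_1(u)\,{\rm d}u=\frac{(1-x)^{A+1}(2+Ax)}{(A+1)(A+2)}.
\end{align*}
Integration by parts over $[0,1]$ yields
$$\int w\kappa'=w_1(0)\kappa'(0)+\int w_1\kappa'',\qquad
\int w\kappa=w_1(0)\kappa(0)+w_2(0)\kappa'(0)+\int w_2\kappa''.$$
The terms in $\kappa'(0)$ cancel in (\ref{red}), because $Bw_2(0)=2(A-1)w_1(0)$. Hence
$$\int_0^1w\,Q\kappa\,{\rm d}x=\frac{B\,k(0)}{A+1}+\int_0^1\left[w-2(A-1)w_1+Bw_2\right]\kappa''\,{\rm d}x.$$
The expression in brackets equals
$$\frac{x(1-x)^{A-1}}{A+1}\left[2+(A-1)(2x+Ax^2)\right],$$
which is positive on $(0,1)$.
\end{proof}

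\begin{proof}[Proof of Theorem \ref{local}]
Write $A=\alpha-1>0$. By Lemma \ref{lc}, $g(0+)=0$, the derivative $g'$ is integrable near zero, and $W=A/y^2-(\log h)''$. Let $y_1$ be the first zero of $W$, with $y_1=\infty$ if there is none.

Part 1). On $(0,y_1)$ define
$$\gamma(y)=\sqrt{A/W(y)}-y.$$
The assertion is equivalent to $\gamma'>0$. Near zero, $\gamma(0+)=0$ and
$$\gamma'(y)=\frac{3(\log h)''(0)}{2A}\,y^2+O(y^3)>0.$$
Suppose $\gamma'$ has a first zero $y_0<y_1$, and put $c=\gamma(y_0)>0$. By (\ref{sub}) we may assume
$$y_0+c=1,\qquad g(y_0)=1,\qquad g'(y_0)=A.$$
Then $W(y_0)=A$ and $W'(y_0)=-2A$. In other words, $g$ agrees with $g_0(y)=(y+c)^A$ at $y_0$ up to and including the third derivative.

On $(0,y_0)$ we have $\gamma<c$, that is, $W(y)>A/(y+c)^2$. Thus $R=g/g_0$ is strictly log-concave there, with $R'(y_0)=0$. It follows that $R'>0$ on $(0,y_0)$, and $R$ rises from $0$ to $1$. The function $u=g'-Ag$ satisfies
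\begin{equation}
\label{u}
u(y_0-x)=Ax(1-x)^{A-1}R(y_0-x)+(1-x)^AR'(y_0-x)>0
\end{equation}
for $0<x<y_0$. At the endpoint,
$$u(y_0)=0,\qquad u'(y_0)=-A,\qquad u''(y_0)=-2A(A-1).$$

Since $(k*g)'=k*g'$, equation (\ref{eq}) gives $k*u=g+yu$. Differentiating twice, we get
\begin{align*}
\alpha u+k'*u&=g'+u+yu',\\
\alpha u'+k'(0)u+k''*u&=g''+2u'+yu''.
\end{align*}
At $y_0=1-c$ these three equations read
\begin{equation}
\label{three}
(k*u)(y_0)=1,\qquad (k'*u)(y_0)=Ac,\qquad (k''*u)(y_0)=2A(A-1)c.
\end{equation}

If $A\leq1$, the last equality is impossible, because $k''>0$ and $u>0$ on $(0,y_0)$. If $A>1$, then (\ref{three}) gives $(Qk*u)(y_0)=B$, in the notation of Lemma \ref{ineq}. On the other hand, insert $R(y_0-x)=\int_x^{y_0}R'(y_0-b)\,{\rm d}b$ in (\ref{u}). By Fubini's theorem and Lemma \ref{ineq},
$$(Qk*u)(y_0)=\int_0^{y_0}I(b)\,R'(y_0-b)\,{\rm d}b>\frac{B\,k(0)}{A+1}=B.$$
This is again a contradiction.

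Part 2). Assume $y_1<\infty$. Differentiation of (\ref{eq}) gives
\begin{align}
\label{d1} yg'&=Ag+k'*g,\\
\label{d2} yg''&=(A-1)g'+k'(0)g+k''*g,\\
\label{d3} yg'''&=(A-2)g''+k'(0)g'+k''*g'.
\end{align}
First use (\ref{sub}) to arrange $g'(y_1)=0$. Then $g''(y_1)=0$ and $g'>0$ on $(0,y_1)$. By (\ref{d3}), $g'''(y_1)>0$, so $W'(y_1)<0$. Thus $W$ is negative just after $y_1$.

Suppose $W$ has a next zero $y_2$. This time use (\ref{sub}) to arrange $g'(y_2)=0$, so that $g''(y_2)=0$ as well. The function $g'/g$ decreases from $+\infty$ on $(0,y_1)$ and increases to $0$ on $(y_1,y_2)$. It therefore has a unique zero $m$ in $(0,y_2)$, and $m<y_1$. The density is increasing and log-concave on $(0,m]$, and strictly decreasing on $[m,y_2]$.

Let $G(y)=\int_0^yg$, and set $g=G=0$ on the negative axis. Define
$$\psi(x)=\frac{g(y_2-x)}{g(y_2)},\qquad D(x)=\frac{G(y_2-x)}{g(y_2)}-\frac{G(m-x)}{g(m)}.$$
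By (\ref{d1}), the ratio $(k'*g)/g$ equals $-A$ at both $m$ and $y_2$. Since $k'*g=k'(0)G+k''*G$, subtraction gives
$$k'(0)D(0)+\int_0^{y_2}k''D\,{\rm d}x=0.$$
By (\ref{d2}) at $y_2$, we have $k'(0)=-\int_0^{y_2}k''\psi\,{\rm d}x$. Therefore
\begin{equation}
\label{zero}
\int_0^{y_2}k''(x)\left[D(0)\psi(x)-D(x)\right]{\rm d}x=0.
\end{equation}

Put $d=y_2-m$ and $\rho=g(y_2)/g(m)\in(0,1)$. Then $D(x)/\psi(x)=H(y_2-x)$, where
\begin{align*}
H(z)&=\frac{G(z)-\rho\,G(z-d)}{g(z)}\\
&=(1-\rho)\int_0^\infty\frac{g(z-v)}{g(z)}\,{\rm d}v+\rho\int_0^d\frac{g(z-v)}{g(z)}\,{\rm d}v.
\end{align*}
By the second expression and log-concavity, $H$ is nondecreasing on $(0,m]$. On $[m,y_2]$ the numerator of the first expression is positive, and its derivative is
$$g(z)-\rho g(z-d)\geq g(y_2)-\rho g(m)=0.$$
The denominator strictly decreases there, so $H$ strictly increases on $[m,y_2]$. Hence $H(z)<H(y_2)=D(0)$ for $0<z<y_2$. The integrand in (\ref{zero}) is thus positive, a contradiction.
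\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $a\geq\alpha$, and suppose first that $k$ is regular. By Lemma \ref{lc}, $W\leq(\alpha-1)/y^2$, which gives condition 1 of Theorem \ref{crit}. If $\alpha\leq1$, then
$$W(y)\leq(\alpha-1)/(y+c)^2\leq(a-1)/(y+c)^2,\qquad c>0,$$
so condition 2 holds. If $\alpha>1$, Theorem \ref{local} shows that $\sqrt{(a-1)/W(y)}-y$ is increasing on $(0,y_1)$. The function $W(y)-(a-1)/(y+c)^2$ is negative exactly when this quantity exceeds $c$, or $y\geq y_1$. Once negative it remains so, and condition 2 holds again. Hence $T_a\leq_c S$.

For general log-convex $k$, take a smooth probability density $\omega$ supported in $[1,2]$, and put
$$k_\epsilon(x)=\exp\left(\epsilon(e^{-x}-1)\right)\int k(x+\epsilon v)\,\omega(v)\,{\rm d}v.$$
Then $k_\epsilon$ is regular, $k_\epsilon\leq k$, and $k_\epsilon\to k$ pointwise as $\epsilon\downarrow0$. By dominated convergence in (\ref{lap}), the corresponding distribution functions $G_\epsilon$ converge to the distribution function $G$ of $S$. Let $F$ be that of $T_a$. Since $k_\epsilon(0)\leq a$, each $F^{-1}\circ G_\epsilon$ is concave, and so is the limit $F^{-1}\circ G$.

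Conversely, suppose $T_a\leq_c S$. Then $\chi(y)\geq\chi(1)y$ for $y\leq1$, so $G(y)\geq Cy^a$ near zero for some $C>0$. By (\ref{lap}), $-\log E[e^{-sS}]\sim\alpha\log s$ as $s\to\infty$. Therefore
$$G(y)\leq e\,E\left[e^{-S/y}\right]=y^{\alpha+o(1)},\qquad y\downarrow0,$$
which forces $a\geq\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
If $k$ is log-convex then so is $tk(x)e^{-\theta x}$, and Theorem \ref{main} applies.

For the converse, write
$$N_\theta(y)=\int_y^\infty\frac{k(x)e^{-\theta x}}{x}\,{\rm d}x,\qquad E_1(z)=\int_z^\infty\frac{e^{-x}}{x}\,{\rm d}x.$$
As $t\downarrow0$, we have $\Pr(S_{t,\theta}>y)/t\to N_\theta(y)$ and $\Pr(T_{t\alpha}>z)/t\to\alpha E_1(z)$ for all $y,z>0$ (Sato 1999, Corollary 8.9). By assumption, the function $\chi_{t,\theta}$ defined by
$$\Pr(T_{t\alpha}>\chi_{t,\theta}(y))=\Pr(S_{t,\theta}>y)$$
is concave. Since $E_1$ is a decreasing bijection of $(0,\infty)$, it converges pointwise to $\chi_\theta=E_1^{-1}(N_\theta/\alpha)$. Thus $\chi_\theta$ is concave.

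Now fix $y>0$ and let $\theta\to\infty$. We have $N_\theta(y)\sim k(y)e^{-\theta y}/(\theta y)$, and $E_1(z)\sim e^{-z}/z$ as $z\to\infty$. Hence
$$\chi_\theta(y)+\log\chi_\theta(y)=\theta y+\log(\theta y)-\log(k(y)/\alpha)+o(1).$$
This implies $\chi_\theta(y)/(\theta y)\to1$, and then
$$\chi_\theta(y)-\theta y\to-\log(k(y)/\alpha).$$
So $-\log k$ is a limit of concave functions, and $k$ is log-convex.
\end{proof}

\section{Convolutions of gamma distributions}
We return to $S=\sum_{i=1}^n\beta_iS_i$ as in Section 1. Here $k(x)=\sum\alpha_ie^{-x/\beta_i}$ is log-convex with $k(0)=\alpha_+$, and it is regular unless the $\beta_i$ are all equal. Theorems \ref{main} and \ref{local} give the following.

\begin{theorem}
\label{gam}
For arbitrary $\alpha_i>0$ and $\beta_i>0$,
\begin{enumerate}
\item $T_a\leq_c S$ if and only if $a\geq\alpha_+$;
\item if $\alpha_+>1$, the density $g$ of $S$ satisfies
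$$(\log g)'''\geq\frac{2}{\sqrt{\alpha_+-1}}\left[-(\log g)''\right]^{3/2}$$
wherever $(\log g)''<0$.
\end{enumerate}
\end{theorem}

The constant in Part 2 is the best possible for each individual $S$, because the ratio of the two sides tends to one as $y\downarrow0$. Part 1 contains the relation $T_{\alpha_+}\leq_*S$ of Yu (2009). For $n=1$ it is van Zwet's (1964) ordering of the gamma family.

\medskip
{\bf Example 1.} Let $X$ be a standard normal vector, and let $M$ be a positive semidefinite matrix of rank $n\geq1$. Taking all $\alpha_i=1/2$, we get $\chi^2_n\leq_c X^\top MX$. Denote the $p$-quantiles of $X^\top MX$ and $\chi^2_n$ by $q(p)$ and $q_n(p)$. Then
$$\frac{q(p_3)-q(p_2)}{q(p_2)-q(p_1)}\geq\frac{q_n(p_3)-q_n(p_2)}{q_n(p_2)-q_n(p_1)},\qquad 0\leq p_1<p_2<p_3<1.$$
The star order is the special case $p_1=0$. Two known quantiles of the quadratic form thus give upper bounds on all quantiles between them, and lower bounds on all the others. These bounds involve $M$ only through its rank and the two known quantiles, and they are attained when $M$ is a multiple of an orthogonal projection.

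\medskip
Since equal weights give the least skewed sum, one might expect the summand with the largest scale to be more skewed than the whole sum. This fails whenever that summand has shape below one.

\medskip
{\bf Example 2.} Suppose $n\geq2$, $\beta_1=1>\beta_i$ for $i\geq2$, and $\alpha_1<1$. We show that $S\not\leq_c T_{\alpha_1}$.

Write $S=S_1+V$ and $K(s)=\log E[e^{sV}]$. The function $K$ is finite slightly beyond $s=1$, and strict convexity gives $K'(1)>K(1)$. Let $F$ be the distribution function of $T_{\alpha_1}$, and put $\bar F=1-F$. By (\ref{haz}), uniformly for $0\leq v\leq y/2$,
$$\frac{\bar F(y-v)}{\bar F(y)}=e^v\left[1+\frac{(1-\alpha_1)v}{y}+O\left(\frac{1+v^2}{y^2}\right)\right].$$
Since $\bar F(z)\leq e^{-z}$ for all real $z$, the event $V>y/2$ contributes $O(e^{-(1+\epsilon)y})$ to $\Pr(S>y)=E[\bar F(y-V)]$, for some $\epsilon>0$. Therefore
$$\log\frac{\Pr(S>y)}{\bar F(y)}=K(1)+\frac{(1-\alpha_1)K'(1)}{y}+O(y^{-2}).$$
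With $\chi=F^{-1}\circ G$, the left side equals $\int_{\chi(y)}^yr(u)\,{\rm d}u$. Using (\ref{haz}) again, we find
$$y-\chi(y)=K(1)+\frac{(1-\alpha_1)\left[K'(1)-K(1)\right]}{y}+O(y^{-2}).$$
This exceeds its limit for large $y$, so $y-\chi(y)$ is not concave. Thus $\chi$ is not convex, which means $S\not\leq_c T_{\alpha_1}$.

In particular, let $X_1,X_2$ be independent standard normal variables and $0<b<1$. Both $X_1^2+bX_2^2$ and $X_1^2$ dominate $X_1^2+X_2^2$ in the order $\leq_c$, yet $X_1^2+bX_2^2\not\leq_cX_1^2$. So Theorem \ref{gam} cannot be strengthened to say that, for all shapes, skewness increases as the weights become more unequal.

\begin{thebibliography}{99}
\bibitem{AHO} Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2019). On a conjecture about the comparability of parallel systems with respect to convex transform order. arXiv:1901.03238.
\bibitem{B} Bondesson, L. (1992). {\it Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer, New York.
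\bibitem{D} Derbazi, Z. (2026). Stochastic ordering under weaker likelihood-ratio shape conditions. arXiv:2605.11973.
\bibitem{H} Hansen, B. G. (1988). On log-concave and log-convex infinitely divisible sequences and densities. {\it Ann. Probab.} {\bf 16}, 1832--1839.
\bibitem{KX} Kochar, S. and Xu, M. (2012). Some unified results on comparing linear combinations of independent gamma random variables. {\it Probab. Engrg. Inform. Sci.} {\bf 26}, 393--404.
\bibitem{K} Kwa\'snicki, M. (2020). A new class of bell-shaped functions. {\it Trans. Amer. Math. Soc.} {\bf 373}, 2255--2280.
\bibitem{Sa} Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\bibitem{SS} Shaked, M. and Shanthikumar, J. G. (2007). {\it Stochastic Orders}. Springer, New York.
\bibitem{vZ} van Zwet, W. R. (1964). {\it Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.
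\bibitem{W} Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. {\it J. Appl. Probab.} {\bf 22}, 619--633.
\bibitem{Ya} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. {\it Ann. Probab.} {\bf 6}, 523--531.
\bibitem{Y09} Yu, Y. (2009). Stochastic ordering of exponential family distributions and their mixtures. {\it J. Appl. Probab.} {\bf 46}, 244--254. arXiv:0909.4570.
\bibitem{Y17} Yu, Y. (2017). On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. {\it Ann. Appl. Probab.} {\bf 27}, 3893--3910.
\end{thebibliography}

\end{document}
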